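\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmid}{\mathbf{m}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\bV}}
\newcommand{\nv}[1]{\|#1\|_{\bV}}

\begin{document}

\begin{center}
{\LARGE\bfseries The Optimal Composite Mediator:\\[6pt]
A Proof by a Single Square}\\[12pt]
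Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
When many variables lie between an exposure and an outcome, one may ask which
linear combination of them carries the largest indirect effect. The main
theorem of He (2026) answers that the best weight vector bisects the angle
between two path vectors. The underlying bound is the real Richard--Buzano
inequality, whose shortest proofs known to us combine the Cauchy--Schwarz
inequality with either a reflection or the inequality of the means. We prove
the theorem by expanding one square. No auxiliary inequality, reduction to a
plane, operator or calculus is needed. The square equals the gap to the
optimum, so it also identifies every maximiser, and it shows that the indirect
effect lost by any other weight is proportional to a squared distance between
fitted outcomes. The argument carries over to the dual regime.
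\end{abstract}

\section{Introduction}

Molecular studies often measure thousands of candidate mediators
$\bX\in\mathbb{R}^{n\times p}$ between an exposure $\bA$ and an outcome $\bY$.
A score $\bX\bw$ summarises them in one variable, as a proteomic ageing clock
summarises a protein panel. Such a score is useful as a mediator only if it
both responds to the exposure and predicts the outcome, and these two demands
usually favour different weights.

\paragraph{The mediation objective.}
In the linear model of \citet{baron1986}, the two demands are measured by
least-squares path coefficients $\hat\alpha(\bw)$ and $\hat\beta(\bw)$. Their
product $h(\bw)$ is the estimated indirect effect. \citet[Proposition~1]{he2026}
showed that $h$, although not concave, is maximised by an explicit angle
bisector. This theorem is the basis of the MaxIE algorithm and is the result we
reprove.

\subsection*{Related Work}

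\paragraph{Composite mediators.}
\citet{chen2018} choose the weights by maximising a likelihood iteratively.
\citet{he2026} maximises $h$ itself, by passing to the plane of the two path
vectors and solving a trigonometric problem there.

\paragraph{Products of two linear forms.}
The bound in He's theorem is classical. It is the upper half of Richard's
inequality for real inner product spaces,
\[
 \bigl|\,2\langle\bp,\bw\rangle\langle\bw,\bq\rangle
   -\|\bw\|^2\langle\bp,\bq\rangle\bigr|
 \;\le\;\|\bw\|^2\,\|\bp\|\,\|\bq\|,
\]
a companion of the inequality of \citet{buzano1974}. For its history, including
the work of Blatter, Precupanu and Pe\v{c}ari\'c, see \citet{dragomir2005} and
\citet{fechner2019}. The standard short proof, and the published work closest
to ours, is the reflection argument of \citet{fujii1993}, who also settled the
case of equality. It is developed further by \citet{bottazzi2023} and
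\citet{conde2024}. Other proofs use residual vectors \citep{dragomir1985} or
determinants \citep{lara2026}, and there is a folklore proof through the
inequality of the means. Section~\ref{sec:compare} sets these beside ours.

\paragraph{Our contributions.}
\textit{(i) A proof by one identity.}
We obtain the whole bisector theorem from the expansion~\eqref{eq:square},
using only the axioms of an inner product. The bound and its maximisers are
known; the contribution is the shorter derivation.

\textit{(ii) The exact loss, primal and dual.}
The same expansion gives the shortfall of every weight vector
(Proposition~\ref{prop:loss}) and applies when $p\ge n$
(Proposition~\ref{prop:dual}).

\section{Problem Setup}

Let $\bA,\bY\in\mathbb{R}^n$ and the columns of $\bX$ be centred, with
$\bA\ne\mathbf 0$. Unsubscripted norms are Euclidean. Put
\[
 \bQ_A=I_n-\frac{\bA\bA^\top}{\|\bA\|^2},\quad \bZ=\bQ_A\bX,\quad
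 \bV=\bZ^\top\bZ,\quad \ba=\bX^\top\bA,\quad \bz=\bZ^\top\bY .
\]
We need only the two conditions that make the angles in He's statement
meaningful.
\begin{itemize}
\item[\textbf{A1}] \textit{(Full rank)} $\bV$ is positive definite.
\item[\textbf{A2}] \textit{(Nonzero paths)} $\ba\ne\mathbf 0$ and
 $\bz\ne\mathbf 0$.
\end{itemize}
If A2 fails, $h$ vanishes identically. Condition A1 is dropped in
Section~\ref{sec:dual}.

For $\bw\neq\mathbf 0$, let $\hat\alpha(\bw)$ be the slope of $\bX\bw$ on $\bA$,
and let $\hat\beta(\bw)$ be the coefficient of $\bX\bw$ when $\bY$ is regressed
on $\bA$ and $\bX\bw$. Since $\bX\bw=\hat\alpha(\bw)\bA+\bZ\bw$ with
$\bZ\bw\perp\bA$,
\begin{equation}\label{eq:h}
 \hat\alpha(\bw)=\frac{\bw^\top\ba}{\|\bA\|^2},\qquad
 \hat\beta(\bw)=\frac{\bw^\top\bz}{\bw^\top\bV\bw},\qquad
 h(\bw)=\hat\alpha(\bw)\,\hat\beta(\bw).
\end{equation}
The fitted outcome is $\hat\bY(\bw)=(I_n-\bQ_A)\bY+\hat\beta(\bw)\bZ\bw$.
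Multiplying $\bw$ by a nonzero scalar changes neither $h$ nor $\hat\bY$.

\section{Closed-Form Solution from a Single Square}

\subsection{Geometric Reduction}

Lengths, angles and orthogonality in $\mathbb{R}^p$ refer to
$\ip{\bx}{\by}=\bx^\top\bV\by$. He's path vectors are $\bp=\bV^{-1}\ba$ and
$\bq=\bV^{-1}\bz$, and $\varphi\in[0,\pi]$ is the angle between them. Write
\[
 \bu=\frac{\bp}{\nv{\bp}},\qquad \bv=\frac{\bq}{\nv{\bq}},\qquad
 \bmid=\frac{\bu+\bv}{2},\qquad \kappa=\frac{\nv{\bp}\nv{\bq}}{\|\bA\|^2}.
\]
Since $\bu$ and $\bv$ are unit vectors,
\begin{equation}\label{eq:mid}
 \ip{\bmid}{\bu}=\ip{\bmid}{\bv}=\nv{\bmid}^2
 =\frac{1+\cos\varphi}{2}=\cos^2\frac{\varphi}{2}.
\end{equation}
Scale $\bw$ to have $\nv{\bw}=1$, and let $s=\ip{\bw}{\bu}$ and
$t=\ip{\bw}{\bv}$ be the cosines of its angles with $\bp$ and $\bq$. As
$\bw^\top\ba=\ip{\bw}{\bp}$ and $\bw^\top\bz=\ip{\bw}{\bq}$,
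formula~\eqref{eq:h} reads $h(\bw)=\kappa\,st$. The product $st$ is the
\emph{alignment} of $\bw$. A \emph{bisector} is a nonzero vector at angle
$\varphi/2$ from both $\bp$ and $\bq$.

\begin{proposition}[Bisector optimum; \citealp{he2026}]\label{prop:main}
Under A1--A2, every bisector $\bw^*$ maximises the alignment and $h$ over all
$\bw\neq\mathbf 0$, and
\[
 h(\bw^*)=\frac{\nv{\bp}\nv{\bq}}{\|\bA\|^2}\cdot\frac{1+\cos\varphi}{2}.
\]
If $\varphi<\pi$, then $\bu+\bv$ is a bisector and its nonzero multiples are
the only maximisers. If $\varphi=\pi$ and $p\ge2$, the maximisers are the
nonzero vectors orthogonal to $\bq$, all of which are bisectors.
\end{proposition}

\begin{proof}
For a unit vector $\bw$ we have $2\ip{\bmid}{\bw}=s+t$, so
\begin{equation}\label{eq:square}
 \boxed{\;\nv{\bmid-t\bw}^2\;=\;\nv{\bmid}^2-t(s+t)+t^2
 \;=\;\nv{\bmid}^2-st.\;}
\end{equation}
Thus $st\le\nv{\bmid}^2=\cos^2(\varphi/2)$, which is the alignment of a
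bisector, and equality holds exactly when $t\bw=\bmid$.

If $\varphi<\pi$, then $\bmid\ne\mathbf 0$ is a bisector by~\eqref{eq:mid}, and
$t\bw=\bmid$ forces $\bw$ to be a multiple of it. If $\varphi=\pi$, then
$\bu=-\bv$ and $\bmid=\mathbf 0$, so equality means $t=0$, that is, a right
angle with both path vectors.
\end{proof}

In the one remaining case, $p=1$ and $\varphi=\pi$, there is no bisector and
$h$ is the constant $-\kappa$.

Geometrically, $t\bw$ is the projection of $\bv$ onto the line through $\bw$.
The alignment falls short of its maximum by the squared distance from that
projection to the midpoint of $\bu$ and $\bv$.

When $\bu=\bv$, the bound is the Cauchy--Schwarz inequality, and
\eqref{eq:square} becomes its textbook proof,
$\nv{\bv-t\bw}^2=1-2t^2+t^2$. The general theorem therefore takes the same
three-term expansion as this special case. In particular, even the fact that
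cosines lie in $[-1,1]$ is a consequence of~\eqref{eq:square} and is not an
input to it.

\subsection{Optimal Weights and Exact Loss}

For $\varphi<\pi$, Proposition~\ref{prop:main} gives the MaxIE weights
$\bw^*\propto\bp/\nv{\bp}+\bq/\nv{\bq}$. Replacing $\bY$ by $-\bY$ negates $h$
and $\bv$, and turns $\varphi$ into $\pi-\varphi$. So for $\varphi>0$ the
minimum of $h$ is $-\kappa(1-\cos\varphi)/2$, attained exactly at the nonzero
multiples of $\bu-\bv$. This is He's suppression mediator.

\begin{proposition}[Exact loss]\label{prop:loss}
Under A1--A2, for every bisector $\bw^*$ and every $\bw\ne\mathbf 0$,
\[
 h(\bw^*)-h(\bw)=\frac{\nv{\bp}}{\nv{\bq}\,\|\bA\|^2}\,
 \bigl\|\hat\bY(\bw^*)-\hat\bY(\bw)\bigr\|^2 .
\]
\end{proposition}

This is~\eqref{eq:square} rewritten in terms of fitted values (see the
Supplementary Material). A sparse or rounded score is thus nearly optimal
precisely when it nearly reproduces the fitted outcomes of the optimal score.

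\section{Dual Form for $p\ge n$}\label{sec:dual}

When $\bV$ is singular, $\ip{\cdot}{\cdot}$ is still an inner product on the
row space $\mathcal R$ of $\bZ$. Let $^+$ denote the Moore--Penrose inverse,
and put $\bK=\bX\bX^\top$ and $\bK_Z=\bZ\bZ^\top$.

\begin{proposition}[Dual bisector]\label{prop:dual}
Suppose $\bp=\bV^+\ba$ and $\bq=\bV^+\bz$ are nonzero.
\begin{enumerate}
\item[(i)] Propositions~\ref{prop:main} and~\ref{prop:loss} hold for weights
in $\mathcal R$, with $\dim\mathcal R$ in place of the dimension $p$. For
$\varphi<\pi$,
\[
 \bw^*\propto\bZ^+\Bigl(\frac{\tilde\bp}{\|\tilde\bp\|}
   +\frac{\tilde\bq}{\|\tilde\bq\|}\Bigr),\qquad
 \tilde\bp=\bK_Z^+\bK\bA,\quad \tilde\bq=\bK_Z^+\bK\bQ_A\bY .
\]
\item[(ii)] If $\bA$ lies in the column space of $\bX$, then $h$ is unbounded
above on $\{\bw:\bZ\bw\ne\mathbf 0\}$.
\end{enumerate}
\end{proposition}

Item~(i) recovers He's dual weights. Item~(ii), whose hypothesis holds for
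centred data in general position when $p\ge n$, shows that their optimality
must be understood within $\mathcal R$. Both are proved in the Supplementary
Material.

\section{Comparison with Earlier Proofs}\label{sec:compare}

We describe the earlier arguments in the notation above. Each bounds $st$, and
attainment is then checked as in~\eqref{eq:mid}.

\textbf{[1] Planar reduction} \citep{he2026} projects $\bw$ onto the span of
$\bp$ and $\bq$, then optimises over an angle.

\textbf{[2] Determinants} \citep{lara2026} writes the quadratic form in an
adapted orthonormal basis, applies Sylvester's criterion and takes a limit.

\textbf{[3] Residuals} \citep{dragomir1985} applies Cauchy--Schwarz to
$\bu-s\bw$ and $\bv-t\bw$ and follows it with a scalar inequality:
$|st-\cos\varphi|\le\sqrt{(1-s^2)(1-t^2)}\le1-|st|$.

\textbf{[4] Reflection} \citep{fujii1993} first shows that the reflected vector
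$\br=2t\bw-\bv$ has length at most one. Cauchy--Schwarz then gives
$2st-\cos\varphi=\ip{\bu}{\br}\le1$.

\textbf{[5] Means} (folklore) chains the arithmetic--geometric mean inequality
with Cauchy--Schwarz:
$st\le\bigl(\frac{s+t}{2}\bigr)^2=\ip{\bw}{\bmid}^2\le\nv{\bmid}^2$.

\begin{table}[htbp]
\centering\small
\caption{What each proof needs to establish the bound.}
\smallskip
\begin{tabular}{lll}
\toprule
Proof & Construction & Results used\\
\midrule
{[1]} Planar reduction & projection, angle & trigonometric maximisation\\
{[2]} Determinants & basis, matrix & Sylvester's criterion, a limit\\
{[3]} Residuals & two residuals & Cauchy--Schwarz, a scalar inequality\\
{[4]} Reflection & reflected vector & norm of a reflection, Cauchy--Schwarz\\
{[5]} Means & midpoint & inequality of the means, Cauchy--Schwarz\\
\textbf{Identity~\eqref{eq:square}} & midpoint & a squared length is nonnegative\\
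\bottomrule
\end{tabular}
\end{table}

The shortest of these are [4] and [5]. Written out from the axioms, each needs
two quadratic expansions: one to prove Cauchy--Schwarz, and another for the
length of $\br$ or the inequality of the means. Each also needs the equality
case of Cauchy--Schwarz to find all maximisers. Our proof needs one expansion,
and its equality case is the vanishing of the vector expanded.

The identity is closely related to both. First, $2(\bmid-t\bw)=\bu-\br$, so it
can be recovered from [4] and the formula
$\langle\bx,\by\rangle=1-\frac12\|\bx-\by\|^2$ for unit vectors, emphasised by
\citet{aldaz2009}. The condition $t\bw=\bmid$ is likewise a case of the
equality condition in \citet[Theorem~3.1]{conde2024}. Second,
\[
 \nv{\bmid-t\bw}^2=\Bigl(\frac{s-t}{2}\Bigr)^2
   +\Bigl(\nv{\bmid}^2-\ip{\bw}{\bmid}^2\Bigr),
\]
so our square is the sum of the two slacks in [5]. The saving comes from
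expanding it directly: the terms in $t^2$ cancel, and the intermediate
statements of [4] and [5] are never needed.

\section{Conclusion}

The indirect effect of a composite mediator is a constant minus a squared
distance, and the distance vanishes at the bisector. Global optimality, the
optimal value, the set of maximisers and the loss from any other weight all
follow from this fact.

\paragraph{Limitations.}
Proofs [4] and [5] are already short, and the gain over them is one step. We
have not seen~\eqref{eq:square} used as a direct proof, but so elementary an
identity may have been noticed before. Our results are deterministic. They do
not address He's separate propositions on consistency and on the cosine test,
or the assumptions under which $h$ is a causal effect.

\paragraph{Future directions.}
By Proposition~\ref{prop:loss}, maximising $h$ under sparsity or sign
constraints amounts to approximating $\hat\bY(\bw^*)$ by the fitted outcomes of
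admissible scores. This may be a useful starting point for constrained versions
of MaxIE.

\section*{Supplementary Material}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Scale $\bw$ and $\bw^*$ to unit $\bV$-length. By~\eqref{eq:h},
$\hat\beta(\bw)\bw=\nv{\bq}\,t\bw$. The equality case of~\eqref{eq:square} then
gives $\hat\beta(\bw^*)\bw^*=\nv{\bq}\,\bmid$. Hence
\[
 \hat\bY(\bw^*)-\hat\bY(\bw)=\nv{\bq}\,\bZ(\bmid-t\bw),
\]
a vector of squared Euclidean length $\nv{\bq}^2\nv{\bmid-t\bw}^2$.
By~\eqref{eq:square}, $h(\bw^*)-h(\bw)=\kappa\nv{\bmid-t\bw}^2$. Substituting
the value of $\kappa$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
(i) The vectors $\bp,\bq$ lie in $\mathcal R$, and $\bV\bV^+$ is the Euclidean
projection onto $\mathcal R$. So for $\bw\in\mathcal R$ we still have
$\ip{\bw}{\bp}=\bw^\top\ba$ and $\ip{\bw}{\bq}=\bw^\top\bz$, and both proofs
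apply in $\mathcal R$ unchanged.

The singular value decomposition of $\bZ$ gives $\bZ\bV^+=\bK_Z^+\bZ$. Also
$\bK_Z^+\bQ_A=\bK_Z^+$, because $\bK_Z$ is symmetric and $\bK_Z\bA=\mathbf 0$.
Since $\bZ\ba=\bQ_A\bK\bA$ and $\bZ\bz=\bQ_A\bK\bQ_A\bY$, it follows that
$\bZ\bp=\tilde\bp$ and $\bZ\bq=\tilde\bq$. Finally, $\|\bZ\bx\|=\nv{\bx}$ and
$\bZ^+\bZ\bx=\bx$ for $\bx\in\mathcal R$, so the displayed vector is
$\bu+\bv$.

(ii) Write $\bA=\bX\bw_0$, so that $\bZ\bw_0=\mathbf 0$ and
$\hat\alpha(\bw_0)=1$. For every real $\lambda$ we have
$\bZ(\bq+\lambda\bw_0)=\bZ\bq\neq\mathbf 0$ and
$\hat\beta(\bq+\lambda\bw_0)=\hat\beta(\bq)=1$. Therefore
$h(\bq+\lambda\bw_0)=\hat\alpha(\bq)+\lambda$, which is unbounded.
\end{proof}

\end{document}
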